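# Can Line Search Rescue Gauss-Newton? Tight Bounds in Terms of the Rarest Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss-Newton (GN) preconditioning is often paired with a line search. Liu et al. (2025) showed that, on a weight-tied logistic regression problem in dimension $d$, GN with non-increasing step sizes can be slower than Adam-style scaling by a factor of about $\sqrt d$. Their result leaves line search as a way out. We show that line search can make the gap much larger, in the same model and from the same initialization. Let $1/n$ be the probability of the rarest input, so that $n\ge d$. For every input distribution whose largest probability is below a universal constant, some labels force GN with exact line search to spend $\Omega(d+n/\log n)$ steps above a constant excess loss. Adam-style scaling needs $O(1)$ steps. The bound is tight up to constants when $n=O(d)$ and when $n\ge d^{1+\Omega(1)}$, and up to a logarithm in all cases. We also prove polynomial lower bounds for backtracking, for damped GN, and for randomly drawn outlier labels.

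## 1 Introduction

A preconditioner can be built from gradient statistics, as in Adam, or from curvature, as in the Gauss-Newton (GN) method. Liu et al. (2025) give a problem on which gradient statistics win even with exact gradients and the exact eigenbasis. It is logistic regression on $d$ one-hot inputs with frequencies $\nu_i$, in which each logit is the square of a weight. Adam-style scaling reaches error $\epsilon$ in $O(\log(1/\epsilon))$ steps. For GN with any fixed damping, they bound the local contraction factor of every convergent non-increasing schedule from below by

$$1-O(\sqrt{\log d})\cdot\max\{1/\sqrt d,\ \sqrt d/\kappa\},\qquad \kappa:=\nu_{\max}/\nu_{\min}.$$

This certifies a slowdown of at most $\sqrt d$, and only for imbalanced inputs. It also depends on the monotonicity of the schedule, since one small step followed by larger ones removes the slowdown (§3.2). Liu et al. point out that line search lies outside their assumption. This is how they reconcile their theorem with the strong results of line-searched GN in language modeling (Abreu et al., 2025). We therefore ask: *how large can the separation be when GN chooses its step sizes by line search?*

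The answer is governed by $n:=1/\nu_{\min}$, which is at least $\max\{d,\kappa\}$. The GN direction and the line search treat rare inputs differently. The direction cancels the frequencies, whereas the line search weights each input by its frequency. The search can therefore afford to throw one rare coordinate into the saturated part of the sigmoid. The GN direction is enormous there, and that coordinate then dictates the step size for all the others.

**Table 1.** Steps needed to reach a small constant error. Upper bounds hold for all labels. Lower bounds are for worst-case labels, except in the last row.

| Method | Setting | Steps |
|---|---|---|
| Adam-style (Liu et al.) | any $\nu$ | $O(1)$ |
| GN, constant step (§3.2) | any $\nu$ | $O(\sqrt d)$ |
| GN, exact line search (§3) | $d\le n^{1-\Omega(1)}$ | $\Theta(n/\log n)$ |
| GN, exact line search (§3) | $n=O(d)$ | $\Theta(d)$ |
| GN, backtracking (§4.1) | infinitely many $d$ | $\Omega(n/\log n)$ |
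| GN, exact, damping $\alpha$ (§4.2) | uniform $\nu$ | $\Omega(\min\{d/\log d,\ 1/(\alpha d)\})$ |
| GN, exact, random outliers (§4.3) | uniform $\nu$ | $\Omega((d/\log d)^{1/3})$ |

We keep the model, the initialization and the label range of Liu et al. throughout. Our contributions are as follows.

- **A larger separation under line search (§3.1).** Exact line search can stall for $\Omega(d+n/\log n)$ steps. This bound is polynomial even for balanced inputs, and it is unbounded in a fixed dimension.
- **Matching upper bounds (§3.2).** No choice of labels is worse by more than a logarithm. In the two regimes of Table 1, none is worse by more than a constant.
- **Robustness (§4).** Polynomial stalls also occur with inexact searches, with damping, and without finely tuned outlier labels.

### 1.1 Related work

**Adam versus Gauss-Newton.** The closest work is Liu et al. (2025). We borrow from their divergence lemma the observation that a GN step throws a small weight into saturation. They use it to rule out large step sizes. We show that a line search can create such a weight and then keep it saturated, while decreasing the loss at every step. Kunstner et al. (2024) connect rare classes to the advantage of Adam over gradient descent. In our example, a rare input also prevents the frequent ones from being learned.

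**Line search for Newton-type methods.** Exact line search preserves the fast local convergence of Newton's method on strongly convex problems (Shea and Schmidt, 2024). Globally, line-search Newton iterations can approach non-stationary points on specially constructed problems (Powell, 1970; Byrd et al., 2004; Jarre and Toint, 2016). Karimireddy et al. (2018) give an example in which a trust region is better than exact line search. In our setting the model and the starting point are prescribed, the minimizers have bounded coordinates, and only the labels are ours to choose.

**Zigzagging.** The slow alternation of steepest descent under exact line search goes back to Akaike (1959). Roulet et al. (2024) observe that greedy step-size rules can lose to constant steps in deep learning. Our oscillation is a nonlinear relative of Akaike's. We sustain it by a shooting argument in the spirit of Ważewski (1947).

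## 2 Preliminaries

**Model.** The input is $e_i$ with probability $\nu_i>0$, for $i\in[d]$ and $d\ge2$. Its target is Bernoulli with mean $P_i\in[0.6,0.8]$, and we call $P_i$ the *label*. The model predicts $\sigma(\theta_i^2)$, where $\sigma$ is the sigmoid, and starts from $\theta^{(0)}=d^{-1/2}\vec 1$. The excess loss is

$$L(\theta)=\sum_i\nu_i\,\ell_{P_i}(\theta_i),\qquad \ell_P(x)=\mathrm{KL}\big(P\,\|\,\sigma(x^2)\big),$$

and $L(\theta^{(0)})\le1$. The minimizers of $\ell_P$ are $\pm r_P$, where $r_P=\sqrt{\log(P/(1-P))}\in[0.63,1.18]$. With $q=q(x)=\sigma(x^2)$ and $G(x)=4x^2q(1-q)$, we have

$$\ell_P'(x)=2x(q-P),\qquad \ell_P''(x)=G(x)+2(q-P).$$

**Preconditioners.** The GN matrix is $\mathrm{diag}(\nu_iG(\theta_i))$. With damping $\alpha\ge0$, the update is

$$\theta^{(t+1)}=\theta^{(t)}-\eta^{(t)}v,\qquad v_i=v_{P_i}(\theta_i^{(t)})=\frac{\ell'_{P_i}(\theta_i^{(t)})}{G(\theta_i^{(t)})+\alpha/\nu_i}.$$

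We take $\alpha=0$ unless stated otherwise. *Exact line search* takes any $\eta^{(t)}\in\arg\min_{\eta\ge0}L(\theta^{(t)}-\eta v)$.

Adam-style scaling with population gradients is sign descent. With $\eta^{(t)}=0.6\cdot2^{-t}$, induction gives $|\theta^{(t)}_i-r_{P_i}|\le1.2\cdot2^{-t}$ for all frequencies and labels.

**Convergence time.** A coordinate that lands exactly on the critical point $0$ stays there, with $v_i=0$. We do not charge GN for such coordinates. Let $L^+$ be the part of $L$ that comes from nonzero coordinates, and define

$$T_\epsilon:=\min\{t:L^+(\theta^{(t)})\le\epsilon\}.$$

Our lower bounds on $T_\epsilon$ thus also apply to $L$. Our upper bounds apply to $L$ whenever no coordinate hits $0$ exactly.

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We record some one-dimensional facts.

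**Lemma 1.** *The following hold uniformly over $P\in[0.6,0.8]$.*

*(a) We have $|\ell_P''|\le3$, $|\ell_P'(x)|\le|x|$, and*

$$\ell_P(x)=(1-P)x^2+O(1),\quad \ell_P'(x)=2(1-P)x+O(1),\quad x^2e^{-x^2}\le G(x)\le4x^2e^{-x^2}.$$

*For $x^2\ge2$, $G$ is decreasing and $|\ell'_P|$ is increasing in $|x|$.*

*(b) For $\alpha=0$ and $x>0$, let $h_P(x):=(x-r_P)/v_P(x)$ be the step size that takes $x$ to $r_P$. It is positive and continuous, with $h_P(r_P):=1$. It satisfies $h_P(x)\asymp x$ for $x\le2$ and $h_P(x)\asymp x^2e^{-x^2}$ for $x\ge2$. If $r_P<1$, then $h_P<1$ on $(0,r_P)$ and $h_P>1$ on $(r_P,1]$.*

*Proof.* Put $z=x^2$. Part (a) follows from the formulas above, from $q(1-q)\in[e^{-z}/4,e^{-z}]$, and from $\frac{d}{dz}\log G=1/z-\tanh(z/2)$. For (b), use $h_P(x)=q'(x)(x-r_P)/(q(x)-q(r_P))$. The last claim holds because $q''=2q(1-q)(1-2z\tanh(z/2))>0$ on $(0,1]$. ∎

## 3 One rare input can stall exact line search

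We first state the lower bound and describe its mechanism, and then show that it is tight. The proofs are in Appendices A and B.

### 3.1 The line search sustains an oscillation

**Theorem 1.** *There are universal constants $c,\epsilon_0>0$ with the following property. For every $\nu$ with $\nu_{\max}\le c$, there are labels for which GN with exact line search satisfies*

$$T_{\epsilon_0}\ \ge\ c\Big(d+\frac n{\log n}\Big).$$

The term $n/\log n$ comes from a single *outlier*, placed on the rarest input. The other coordinates form the *bulk*, and their labels lie in $\{0.6,0.64,0.65\}$. The bulk essentially determines the first three step sizes. The outlier overshoots in step one, falls close to zero in step two, and is thrown to $x^2\approx\log n$ in step three.

From there, a step of order $(\log n)/n$ reflects the outlier from $x$ to about $-x$. A longer step would cost more on the outlier than it gains on the bulk. A shorter one would give up more on the bulk than it gains on the outlier. Quantitatively, if the bulk loss has slope $-S$ along the search line, then the optimality condition is approximately

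$$|\ell'(x_t)|\,|\ell'(x_{t+1})|=nS\,G(x_t).$$

This recursion has a fixed point at $x^2=\log n+O(1)$. The fixed point is repelling and drifts with $S$, but a suitable outlier label follows it for $\Omega(n/\log n)$ steps.

The term $d$ comes from a second construction. There, $\Omega(d)$ outliers land near zero at widely separated scales, and each step can release only one of them.

### 3.2 How slow can exact line search be?

**Theorem 2.** *For all frequencies, all labels and all $\epsilon\le1/2$, GN with exact line search satisfies $T_\epsilon\le C(n+\log(1/\epsilon))$. If $d\le n^{1-\gamma}$ for some $\gamma\in(0,1)$, then*

$$T_\epsilon\le C_\gamma\Big(\frac n{\log n}+\log\frac1\epsilon\Big).$$

**Corollary 3.** *Fix $\epsilon\le\epsilon_0$ and suppose $\nu_{\max}\le c$. The largest value of $T_\epsilon$ over all labels is $\Theta_\gamma(n/\log n)$ if $d\le n^{1-\gamma}$, and $\Theta(d)$ if $n=O(d)$.*

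The second case includes uniform inputs, for which the Hessian at the optimum has bounded condition number. It also includes, for large $d$, the power law $\nu_i\propto i^{-0.6}$ that Liu et al. simulate.

*Remark.* Simple schedules beat the line search on these instances. Let $d\ge4$. By Lemma 1(b), a first step of size $c/\sqrt d$ moves every coordinate into an interval $[c',r_{P_i}]$, on which $h_{P_i}\asymp1$. Every later step of size $\eta\le c''$ contracts all errors by a factor $1-\Theta(\eta)$. Keeping the step size constant gives $O(\sqrt d\log(1/\epsilon))$ steps, and raising it to $c''$ gives $O(\log(1/\epsilon))$. The stall is therefore caused by the step-size rule.

## 4 Beyond the exact worst case: the stall persists

Theorem 1 uses exact minimization, no damping and finely tuned labels. This section relaxes each of these in turn.

### 4.1 Backtracking and grid search

Fix $\beta\in(0,3/4]$ and consider the grid $\{1,\beta,\beta^2,\dots\}$. *Armijo backtracking* with constant $\omega\in(0,1/3]$ takes the largest grid value that satisfies $L(\theta-\eta v)\le L(\theta)-\omega\eta\langle\nabla L(\theta),v\rangle$. *Grid search* takes the grid value with the smallest loss.

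**Theorem 4.** *Fix either rule, and let $d=\lceil12.25\,\beta^{-2k}\rceil$ for a sufficiently large integer $k$. For every $\nu$ there are labels, all but one equal to $0.6$, for which $T_{\epsilon_1}\ge c_1n/\log n$. Here $c_1,\epsilon_1>0$ depend only on the rule.*

In this construction the outlier alternates exactly between two points, and the rule returns the same small step size each time (Appendix C).

### 4.2 How much damping is needed?

For uniform inputs, every eigenvalue of the GN matrix is $O(1/d)$. The damped preconditioner thus has condition number $O(1+1/(\alpha d))$. The stall can last this many steps, up to a cap of $d/\log d$.

**Theorem 5.** *Let $\nu$ be uniform and $\alpha\ge0$, and suppose that $N:=\min\{d/\log d,\ 1/(\alpha d)\}\ge C$. There are labels for which damped GN with exact line search stays at $\ell_\infty$ distance at least $c$ from every minimizer for all $t\le cN$. If also $\alpha\ge C\log d/d^2$, then the outlier's label may be chosen anywhere in an interval of length $c/\sqrt{\log N}$.*

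A dimension-free guarantee therefore requires $\alpha=\Omega(1/d)$. At that level the preconditioner is within a constant factor of a multiple of the identity.

### 4.3 Random outliers

With many outliers, their labels need no tuning. Moreover, switching to another descent rule after three steps does not help.

**Theorem 6.** *Let $\nu$ be uniform and $d\ge C$. There are fixed labels for all but $\Theta(\sqrt d)$ coordinates such that the following holds with probability at least $0.9$ when the remaining labels are drawn independently and uniformly from $[0.75,0.8]$. After three exact line searches, every continuation of GN with nonnegative step sizes that never increases the loss has $T_{\epsilon_0}\ge c(d/\log d)^{1/3}$.*

## 5 Discussion

The separation found by Liu et al. extends to line search, where it grows to $\tilde\Theta(1/\nu_{\min})$. The problem is separable, so basis alignment plays no role. The coordinates interact only through their shared step size. Sign descent moves every coordinate by the same amount, which keeps any one of them from restricting the others.

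Our lower bounds concern the time needed to reach the region of fast local convergence. They cannot hold for all labels, because exact line search solves an instance with equal labels in one step. The constants, including $\epsilon_0$, are very small, since the bulk takes three productive steps before the stall begins. The results are thus asymptotic, and we do not claim that they predict behavior at practical sizes.

Two questions remain. One is the logarithmic gap when $d\ll n\le d^{1+o(1)}$. The other is the worst case for imbalanced inputs when the damping is tuned together with the step size.

## A Proofs of the lower bounds for exact line search

Theorems 1, 5 and 6 use the same bulk. We analyze its first three steps in §A.1, the oscillation in §A.2, and the constructions with many outliers in §A.3.

### A.1 The first three steps

Let $0<\mu\le\delta$. Assume that $\nu_{\max}\le\delta\mu$ and that $\alpha/\nu_i$ has the same value $a\le\delta$ for all $i$. In this appendix, $o(1)$ tends to zero as $\delta\to0$, uniformly in the other parameters. At the end, $\delta$ is fixed as a small universal constant. Note that $d\ge\delta^{-2}$.

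Let $J$ be a set of outliers with total frequency at most $\delta\mu$ and arbitrary labels. Split the remaining coordinates into three groups:

- $B_1$, with label $0.64$ and total frequency in $[\mu,(1+\delta)\mu]$;
- $B_2$, with label $0.65$ and total frequency in $[\mu,(1+\delta)\mu]$;
- $B_0$, which contains the rest and has label $0.6$.

Coordinates in the same group move identically. Define the normalized loss, slope and squared speed of the bulk by

$$\Phi=\frac1\mu\sum_{i\notin J}\nu_i\ell_{P_i}(\theta_i),\qquad S=\frac1\mu\sum_{i\notin J}\nu_i\ell'_{P_i}(\theta_i)v_i,\qquad Q=\frac1\mu\sum_{i\notin J}\nu_iv_i^2 .$$

By Lemma 1(a), along the whole search line $\Phi$ has derivative $-S+O(Q\eta)$ and second derivative $O(Q)$.

We say that *(B) holds from time $t_0$* if, for a universal $c_0>0$ and arbitrary nonnegative step sizes from time $t_0$ on, the following is true as long as their sum is at most $c_0$:

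> **(B)** $\Phi\ge c_0$, $\ c_0\le S\le C$ and $Q\le C$. A step of size $\eta$ changes $S$ by at most $C\eta$. Some bulk coordinate is at distance at least $c_0$ from its minimizers.

In particular, (B) gives $L^+\ge c_0\mu$.

**Lemma 2.** *For small $\delta$, the following hold.*

*(a) The first two exact line searches have unique solutions, which are $C^1$ in the outlier labels. Property (B) holds from time 2.*

*(b) Let $Y(P)$ be the position to which these two step sizes take a coordinate with label $P$. Then $\|Y-\bar Y\|_{C^1}=o(1)$ for a fixed function $\bar Y$. This function has exactly one zero $p_c$ in $[0.75,0.8]$. The zero is interior and $\bar Y'(p_c)<0$. The derivative of the function $Y$ with respect to an outlier label $P_j$ is $O(\nu_j/\mu)$.*

*(c) Suppose that $\mu^{-1}\sum_{j\in J}\nu_jv_j^2=o(1)$ at time 2. Then the third line search has a unique solution, which is continuous in the labels. Both this solution and the value of $S$ at time 3 converge to positive universal constants. Property (B) holds from time 3.*

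*Proof.* In each step, the normalized objective converges in $C^2$ on bounded sets. We show that its limit has a unique minimizer, which is interior and has positive second derivative. Minimizers of the actual objective stay bounded, because the term of $B_0$ (in step one) or $B_1$ (later) is uniformly coercive and all other terms are nonnegative. Uniqueness, convergence and smooth dependence then follow from the implicit function theorem.

*Part 1: The first step.* A coordinate with label $P$ moves to $d^{-1/2}+s(P-\sigma(1/d))$, where $s$ is a positive multiple of $\eta^{(0)}$. As a function of $s$, the loss converges to $\ell_{0.6}(s/10)$. Hence $s\to10r_{0.6}$, and the position converges to

$$X(P):=10\,r_{0.6}\,(P-\tfrac12).$$

The first-order condition puts $B_0$ within $O(\mu)$ of $r_{0.6}$. Near that point, $|v_{0.6}(x)|=O(|x-r_{0.6}|)$. So $B_0$ stays within $O(\mu)$ of it while the sum of the later step sizes is bounded. Its contribution to $\Phi,S,Q$ and to their derivatives in $\eta$ is then $O(\mu)$.

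*Part 2: The second step.* The objective $L/\mu$ converges to

$$F(\eta)=\sum_{P\in\{0.64,\,0.65\}}\ell_P\big(X(P)-\eta\,v_P(X(P))\big),$$

where $v_P$ is undamped. Direct evaluation gives the following rounded values.

| $P$ | $X(P)$ | $r_P$ | $v_P(X(P))$ | step to $r_P$ | step to $-r_P$ |
|---|---|---|---|---|---|
| 0.64 | 0.89147 | 0.75853 | 0.12781 | 1.0401 | 12.91 |
| 0.65 | 0.95514 | 0.78679 | 0.16253 | 1.0358 | 10.72 |

For these two labels and $x\in[0.7,1]$, we have $G(x)\in[0.46,0.79]$ and $\ell_P''(x)\in[0.4,1]$. Taking the step that solves $B_2$ shows that $\min F\le\frac12(0.128\cdot0.005)^2<10^{-6}$.

The inequality $\ell_P(x)\le10^{-6}$ forces $||x|-r_P|<0.003$. A minimizer of $F$ is therefore within $0.03$ of one of the last two entries in each row, so it lies in $[1,1.07]$. On this interval both positions lie in $[0.7,1]$, and hence $F''>0$. The minimizer $\bar\eta_1$ is thus unique, and it lies strictly between the two steps to $r_P$. In particular, $1.035<\bar\eta_1<1.041$. It leaves $B_1$ strictly above its optimum and $B_2$ strictly below.

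These limiting positions are fixed, non-optimal points of $(0.7,1)$, and the two groups move at bounded speed near them. Together with Part 1, this gives (B) from time 2.

*Part 3: The zero of $\bar Y$.* Put $z=X(P)^2$ and $q=\sigma(z)$. Then

$$\bar Y(P)=X(P)\big(1-\bar\eta_1\psi(P)\big),\qquad \psi(P)=\frac{q-P}{2zq(1-q)}.$$

We have $\psi(0.75)<0.52$ and $\psi(0.8)>0.968$, so $\bar Y(0.75)>0>\bar Y(0.8)$. On $[0.75,0.8]$ we have $z>2.53$, $z'>20$ and $q-P>0.126$. Therefore

$$(\log\psi)'=\frac{q(1-q)z'-1}{q-P}+z'\Big(\tanh\frac z2-\frac1z\Big)>-8+9>0 .$$

So the zero is unique and simple. Differentiating the two first-order conditions gives $\partial s/\partial P_j=O(\nu_j)$ and $\partial\eta^{(1)}/\partial P_j=O(\nu_j/\mu)$. This completes (b).

*Part 4: The third step.* By the hypothesis of (c) and $|\ell''|\le3$, the outliers contribute $o(1)$ to $L/\mu$ in $C^2$ on bounded sets. The limit is again the sum of the losses of $B_1$ and $B_2$, and it starts below $10^{-6}$.

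The condition $F'(\bar\eta_1)=0$ and the bounds on $G$ show that the speeds of the two groups differ by a factor of at most 3. Group $B_2$ moves upward, so at any minimizer it has traveled at most $0.006$. Over this range $B_1$ travels at most $0.018$. Both groups stay in $[0.7,1]$, where the limit has positive second derivative. Its minimizer $\bar\eta_2$ is therefore unique, and it is positive because the initial slope is negative.

By Lemma 1(b), solving $B_1$ requires a step above 1, and solving $B_2$ requires a step below 1. So at least one group remains non-optimal, and (B) follows as in Part 2. ∎

### A.2 The oscillation

Let $J=\{j\}$ consist of one outlier, with label $p$ and position $x_t$. Put

$$A=\mu/\nu_j\ge1/\delta,\qquad \tau=(\log A)/A,\qquad b=1-p.$$

Assume that $aA\le K\log A$, where $K:=200/c_0$. Define

$$g_t=|\ell_p'(x_t)|,\qquad G_t=G(x_t)+a,\qquad u_t=\log\frac{A\,S_t\,G_t}{g_t^2}.$$

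The variable $u_t$ measures the deviation from the moving fixed point of §3.1.

**Lemma 3.** *Suppose that (B) holds from time 3, that the step sizes taken since then sum to at most $c_0/2$, and that $|u_t|\le1$. Then the line search at time $t$ has a unique solution, which is continuous in the state and the label. Moreover, $\eta^{(t)}=O(\tau)$, $\ x_t^2\ge\max\{\log A-C,\ c_0aA/e\}$, $\ x_{t+1}^2\ge x_t^2/10$, and*

$$\log\frac{g_{t+1}}{g_t}=u_t+O(\tau),\qquad u_{t+1}=-u_t+\log\frac{G_{t+1}}{G_t}+O(\tau).\tag{1}$$

*Proof.* Write $z=x_t^2$. Since $g_t^2\le z$, the bound $u_t\le1$ gives $c_0A(e^{-z}+a/z)\le e$. This proves the lower bound on $z$. In particular, $g_t=(1+o(1))2b\sqrt z$.

Now $|u_t|\le1$ gives $z\asymp AG_t\le4Aze^{-z}+aA$. So either $z\le\log A+C$ or $z\le CaA$. In both cases, $z\asymp\log A$ and $G_t\asymp\tau$.

Parametrize the search line by $\xi\ge0$ so that the outlier is at $(1-\xi)x_t$. Then $\eta=\xi|x_t|G_t/g_t\asymp\xi\tau$. The objective is $\Psi(\xi):=L/\nu_j=A\Phi+\ell_p((1-\xi)x_t)$. By Lemma 1(a),

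$$\Psi'(\xi)=\frac{A|x_t|G_t}{g_t}\big(-S_t+O(\xi\tau)\big)+2bz(\xi-1)+O(\sqrt z).$$

Since $AS_t|x_t|G_t/g_t=e^{u_t}g_t|x_t|$, we obtain, uniformly in $\xi\ge0$,

$$\frac{\Psi'(\xi)}{2bz}=\xi-1-e^{u_t}+o(1)(1+\xi).$$

Every minimizer therefore satisfies $\xi=1+e^{u_t}+o(1)$. Near this value, the outlier has changed sign and its square is at least $z/10$. It contributes $(2b+o(1))z$ to $\Psi''$, whereas the bulk contributes $O(A\tau^2)=o(1)$. Hence the minimizer is unique and depends continuously on the data.

The exact first-order condition in $\eta$ is $g_{t+1}g_t/G_t=A(S_t+O(\tau))$, which is the first equation of (1). The second follows from the definition of $u_{t+1}$ and from $S_{t+1}/S_t=1+O(\tau)$. ∎

**Lemma 4.** *For some label $p$, the bounds in (B) hold at all times $3\le t\le cA/\log A$. If $aA\ge\frac K2\log A$, this is true for all $p$ in an interval of length $c/\sqrt{\log A}$.*

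*Proof.* *Part 1: Entering the oscillation.* By Lemma 2, the position $x_2$ is a Lipschitz function of $p\in[0.75,0.8]$ with a universal constant. It exceeds a positive constant at $0.75$ and is negative at $0.8$.

Let $\Lambda$ be a large constant. Choose a closed interval of labels that $x_2$ maps onto $[\Lambda^{-1},\Lambda]/\sqrt{\log A}$. On this interval $a=o(x_2^2)$, so $v_j=-(1+o(1))(2p-1)/x_2$ and $v_j^2/A=o(1)$. Lemma 2(c) applies and gives

$$x_3=(1+o(1))\,\bar\eta_2\,(2p-1)/x_2.\tag{2}$$

Thus $u_3$ is continuous on the interval, and $e^{u_3}\asymp Ae^{-x_3^2}+aA/x_3^2$. Where $x_2$ is largest, $x_3^2\le\frac12\log A$, so $u_3>1$. Where $x_2$ is smallest, $x_3^2\ge c\Lambda^2\log A$, so $u_3<-1$. Hence $u_3$ maps some closed subinterval $I_3$ onto $[-1,1]$.

*Part 2: Staying in it.* Let $\rho_t=1-C'\tau(t-3)$, where $C'$ bounds the implied constants in (1). Choose $c$ so small that, for $t\le c/\tau$, we have $\rho_t\ge1/2$ and $t$ steps of the size given by Lemma 3 sum to at most $c_0/2$.

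We construct nested closed intervals $I_t$ such that the state at time $t$ is continuous on $I_t$ and $u_t(I_t)=[-\rho_t,\rho_t]$. Given $I_t$, Lemma 3 shows that the next state and $u_{t+1}$ are continuous on it.

At a label with $u_t=\rho_t$, equation (1) gives $g_{t+1}>g_t$. Then $G_{t+1}<G_t$ by Lemma 1(a), and so

$$u_{t+1}\le-\rho_t+C'\tau=-\rho_{t+1}.$$

Symmetrically, $u_{t+1}\ge\rho_{t+1}$ at a label with $u_t=-\rho_t$. The intermediate value theorem now gives $I_{t+1}$. Any label in the last interval proves the first claim.

*Part 3: An interval of labels.* Suppose that $aA\ge\frac K2\log A$. Whenever $|u_t|\le1$, Lemma 3 gives $x_t^2\ge36\log A$ and $x_{t+1}^2\ge3\log A$. Both $G_t$ and $G_{t+1}$ then equal $(1+O(\tau))a$, so (1) gives $|u_{t+1}|\le|u_t|+O(\tau)$. Hence every label with $|u_3|\le1/2$ works.

Choose $p_0\in I_3$ with $u_3=0$. For $|p-p_0|\le c/\sqrt{\log A}$, the position $x_2$ changes by at most one percent. Equation (2) still holds, so $g_3$ changes by at most two percent. The quantities $S_3$ and $G_3$ change by factors $1+o(1)$. Thus $|u_3|\le1/2$ for all these labels. ∎

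**Proof of Theorem 5.** Here $a=\alpha d$. Take $A=\min\{\delta d,\ Ka^{-1}\log(1/a)\}$, with $A=\delta d$ if $a=0$, and take $\mu=A/d$. For large $N$, the assumptions of §A.1 hold and $A/\log A\ge cN$.

We also have $aA\le K\log A$. This is immediate if $A<1/a$, and otherwise $aA\le K\log(1/a)\le K\log A$. Lemma 4 proves the first claim for $t\ge3$. For $t\le2$, it follows from the limiting positions in Lemma 2.

If $\alpha\ge(K/\delta)\log d/d^2$, the second term defines $A$. Then $aA=K\log(1/a)\ge\frac K2\log A$ and $\log A\asymp\log N$. The second claim of Lemma 4 completes the proof. ∎

### A.3 Many outliers

The next lemma shows that coordinates with widely separated speeds must be handled one at a time.

**Lemma 5.** *Let $\alpha=0$, $L(\theta)\le1$ and $n\ge C$. Suppose that $M$ coordinates, indexed by $l=1,\dots,M$, have radii $w_l\le1$ such that $\underline v_l\le|v_{P_l}|\le\bar v_l$ on $[\theta_l-w_l,\theta_l+w_l]$. Suppose also that*

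$$\underline v_l\ge n^2\,\bar v_{l+1}/w_{l+1}\quad(l<M),\qquad \underline v_M\ge n^2 .$$

*Then any $M$ successive GN steps from $\theta$ that do not increase the loss have total step size $O(n^{-1/2})$.*

*Proof.* The bound $L\le1$ keeps every coordinate within $O(\sqrt n)$ of zero. If coordinate $l$ is still in its interval before step $l$, that step therefore has size $O(\sqrt n/\underline v_l)$.

The numbers $\underline v_l$ are decreasing and $l\le n$, so by induction the first $l$ step sizes sum to $O(n^{3/2}/\underline v_l)$. During these steps, coordinate $l+1$ travels $O(n^{3/2}\bar v_{l+1}/\underline v_l)<w_{l+1}$ and stays in its interval. This closes the induction. Taking $l=M$ gives the claim. ∎

**Proof of Theorem 1.** Take $\mu=\delta$ and $\epsilon_0=c_0\delta/2$, and assume $\nu_{\max}\le\delta^2$. Lemma 4 applied to the rarest input has $A=\delta n$, which gives $T_{\epsilon_0}\ge cn/\log n$.

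For the bound $cd$, let $J$ consist of the $M=\lfloor\delta^2d\rfloor$ rarest inputs. Their total frequency is at most $\delta^2$. Give them the labels $p-e_l$, where $e_M=n^{-3}$ and $e_l=e_{l+1}^3$.

The value $Y(p)$ is continuous in $p$, including its dependence through the step sizes. It is positive at $0.75$ and negative at $0.8$. Choose $p$ with $Y(p)=0$. By Lemma 2(b), outlier $l$ is at a position $y_l\asymp e_l$ after two steps.

With $w_l=y_l/2$, we can take $\underline v_l\asymp\bar v_l\asymp1/e_l$, and the hypotheses of Lemma 5 hold. The next $M$ step sizes thus sum to less than $c_0$, and (B) gives $T_{\epsilon_0}\ge M$. The better of the two constructions proves the theorem. ∎

**Proof of Theorem 6.** Take $\mu=\delta$ and $m=\lfloor\delta\sqrt d\rfloor$ outliers. We first fix $\delta$ and then take $d$ large.

By Lemma 2(b), $Y$ has a unique zero $\tilde p$ in $[0.75,0.8]$. It satisfies $|Y(P)|\asymp|P-\tilde p|$ on that interval and $-Y'\asymp1$ near $\tilde p$. Let $p^\circ$ be the zero obtained when all outlier labels equal $0.8$. This number is deterministic, and $|\tilde p-p^\circ|=O(m/(\mu d))=O(\delta/m)$.

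*Part 1: The third step has constant size.* By a union bound, with probability at least $0.99$ no outlier label is within $1/(4000m)$ of $p^\circ$. The sum of $(P_j-p^\circ)^{-2}$ over labels outside this window has mean $O(m^2)$, so it is $O(m^2)$ with probability at least $0.99$. On both events, at time 2,

$$\mu^{-1}\sum_{j\in J}\nu_jv_j^2=O\big(m^2/(\mu d)\big)=O(\delta).$$

Hence Lemma 2(c) applies.

*Part 2: Many outliers land at separated logits.* Let $\lambda=c_2(m\log d)^{-1/3}$ for a small constant $c_2$. Divide $I=[p^\circ-\lambda,\,p^\circ-\lambda/2]$ into cells of length $1/m$ and keep every other cell. Each cell is empty with probability at most $e^{-20}$. By Markov's inequality, with probability at least $0.99$ at least half of the kept cells are occupied. This gives $M\ge m\lambda/10$ labels in $I$ that are at least $1/m$ apart.

After step three, a coordinate with label $P\in I$ is at $W(P)=V(P)/Y(P)$, where

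$$V=Y^2+\eta^{(2)}\frac{P-q}{2q(1-q)},\qquad q=\sigma(Y^2).$$

On $I$ we have $V\asymp1$, $V'=O(1)$, $Y\asymp\lambda$ and $-Y'\asymp1$. Therefore $W^2\asymp\lambda^{-2}$ and $(W^2)'\asymp\lambda^{-3}$. For small $c_2$, the squared positions $z_1>\dots>z_M$ of the selected coordinates satisfy

$$z_l-z_{l+1}\ge\frac{c}{m\lambda^3}\ge3\log d,\qquad z_M\ge3\log d,\qquad z_1=O(d).$$

*Part 3: Conclusion.* With $w_l=z_l^{-1/2}$, we can take $\underline v_l\asymp\bar v_l\asymp e^{z_l}/\sqrt{z_l}$. Lemma 5 applies with $n=d$. Property (B) then gives $T_{\epsilon_0}\ge M\ge c(d/\log d)^{1/3}$. ∎

## B Proof of the upper bound (Theorem 2)

Consider a step from a point with $L^+>0$. Let $\eta$ be its size and $\Delta$ the decrease in $L$. Then $L^+$ decreases by at least $\Delta$, and the values of $\Delta$ over the whole run sum to at most 1.

Let $h=\min_{i:\theta_i\ne0}h_{P_i}(|\theta_i|)$. For step sizes in $[0,h]$, each nonzero coordinate moves toward its nearest minimizer without passing it. So no coordinate's loss increases on this range, and $L$ strictly decreases. In particular, $\eta\ge h$.

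*Part 1: The general bound.* Suppose first that $h\le1/2$. By Lemma 1(b), the coordinate attaining $h$ is at distance at least $c$ from its minimizers, so its loss is at least $c$. The step $h$ removes this loss, and hence $\Delta\ge c/n$.

Suppose now that $h>1/2$. Then all nonzero $|\theta_i|$ lie in a fixed compact subset of $(0,\infty)$. On this set, $h_P\le C$ and $|\ell'_P(x)|\asymp|x-r_P|$. The step $1/2$ removes a constant fraction of each distance, and hence of each loss. So $\Delta\ge cL^+$.

Thus $\Delta\ge c\min\{1/n,L^+\}$. From any iterate, $O(nL^++\log(1/\epsilon))$ further steps suffice. This proves the first claim.

For the second claim, put $\zeta=\gamma/8$. We may assume that $n$ is large in terms of $\gamma$. By Part 1, it suffices to count the steps taken while $L^+>n^{-\zeta}$. Call such a step *long* if $\eta>n^{-\zeta}$, and *short* otherwise.

*Part 2: There are few long steps.* Since the KL divergence is at most the $\chi^2$ divergence,

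$$\langle\nabla L,v\rangle=\sum_{i:\theta_i\ne0}\nu_i\frac{(q_i-P_i)^2}{q_i(1-q_i)}\ge L^+ .$$

The second derivative of $L$ along the line is at most $3\sum_i\nu_iv_i^2$. Therefore $\Delta\ge(L^+)^2/(6\sum_i\nu_iv_i^2)$.

Both endpoints of the step have $L\le1$, and hence $\sum_i\nu_i\theta_i^2=O(1)$. It follows that $\eta^2\sum_i\nu_iv_i^2=O(1)$. So a long step has $\Delta\ge c\eta^2(L^+)^2\ge cn^{-\gamma/2}$, and there are $O(n^{\gamma/2})$ long steps.

*Part 3: Short steps rarely bring a coordinate near zero.* Let a short step move a coordinate from $x\neq0$ to $x_+$, with predictions $q$ and $q_+$. Define

$$E=\ell_P(x)-\ell_P(x_+)+\tfrac12(x_+-x)\,\ell_P'(x_+).$$

The first-order condition of the line search gives $\Delta=\sum_i\nu_iE_i$. We also have

$$\ell_P(x)-\ell_P(x_+)=\mathrm{KL}(q_+\|q)+(q_+-P)(x^2-x_+^2),\qquad x(x-x_+)=\frac{\eta(q-P)}{2q(1-q)} .$$

Substituting these into the definition of $E$ yields

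$$E=\mathrm{KL}(q_+\|q)+\frac{\eta\,(q-P)(q_+-P)}{2q(1-q)}.$$

There are three cases.

1. If $(q-P)(q_+-P)\ge0$, then $E\ge0$.
2. Suppose the product is negative and $q(1-q)>\eta$. Pinsker's inequality gives $\mathrm{KL}(q_+\|q)\ge2(q_+-q)^2\ge8|q-P||q_+-P|$. So again $E\ge0$.
3. Suppose the product is negative and $q(1-q)\le\eta$. Then $x^2\ge\log(1/(4\eta))$, so $q>P$ and $|x_+|<r_P$. The definition of $E$ gives $E\ge0.2x^2-O(|x|)\ge c\zeta\log n$.

Call $Z=[-1/4,1/4]$ the *inner zone*. Coordinates with $0<|x|<r_P$ move away from zero. A coordinate that enters $Z$ therefore has $|x|>r_P$ and $|x_+-x|\ge|x|/2$. This implies $q(1-q)\le\eta(q-P)/x^2\le\eta$, so the coordinate falls under case 3.

Each entry during a short step thus contributes at least $c\zeta(\log n)/n$ to $\Delta$, and no coordinate contributes a negative amount. There are $O(n/(\zeta\log n))$ such entries in total.

*Part 4: Counting the short steps.* A short step has $h\le n^{-\zeta}$. By Lemma 1(b), the coordinate attaining $h$ either lies in $Z$ or satisfies $x^2\ge\frac\zeta2\log n$.

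In the second case, comparison with the step $h$ gives $\Delta\ge c\zeta(\log n)/n$. There are $O(n/(\zeta\log n))$ such steps.

In the first case, the coordinate leaves $Z$, because $\eta\ge h$. The number of exits from $Z$ is at most $d$ plus the number of entries. Each long step causes at most $d$ entries. By Parts 2 and 3, the number of exits is therefore at most

$$d+O(dn^{\gamma/2})+O\Big(\frac{n}{\zeta\log n}\Big)=O_\gamma\Big(\frac n{\log n}\Big).$$

Adding these counts proves the theorem. ∎

## C Proof of the lower bound for backtracking (Theorem 4)

Give the rarest input a label $p$, and give all other inputs the label $0.6$. In this appendix, $o(1)$ refers to $k\to\infty$, and constants may depend on the rule. Recall that $n\ge d\to\infty$.

*Part 1: The first step is $\beta^k$.* Since $\beta^k\sqrt d\to3.5$, this step takes a coordinate with label $P$ to $7(P-\frac12)+o(1)$. The bulk goes to $0.7+o(1)$. Smaller grid values leave the bulk below $0.526$, and larger ones take it beyond $0.93$.

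At $x=0.526,\ 0.7,\ 0.93$, the rounded values of $\ell_{0.6}(x)-\ell_{0.6}(0)$ are $-0.0181$, $-0.0193$ and $0.0042$. So all larger grid values increase the loss, and $\beta^k$ is better than all smaller ones. The decrease that Armijo's rule requires at $\beta^k$ is $o(1)$. Both rules therefore choose $\beta^k$.

*Part 2: The next two steps equal 1.* Consider the bulk alone at a point $x\in(r_{0.6},0.7]$. By Lemma 1(b), its loss strictly decreases for $\eta\in[0,1]$, and the unit step leaves it strictly above $r_{0.6}$. On $[r_{0.6},x]$ we have $\ell''_{0.6}\le G(x)+0.041\le1.11\,G(x)$. The unit step therefore decreases the loss by at least $0.44\,G(x)v^2=0.44\,\ell'_{0.6}(x)v$.

Both rules thus choose 1, with a strict margin at each of the two limiting positions of the bulk. The choice persists in the presence of the outlier if the outlier's position is bounded and its squared speed is $o(n)$.

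This condition holds at step two for all $p$. The outlier's position $x_2(p)$ is thus continuous, and it converges uniformly to $x-v_p(x)$ with $x=7(p-\frac12)$. This limit is analytic in $p$, positive at $0.6$, and approximately $-1.67$ at $0.8$. Let $p_c$ be a point at which it changes sign from positive to negative.

Within any fixed neighborhood of $p_c$, for large $k$, there is an interval $I$ on which $x_2$ runs from a positive constant to $1/\log n$ and is never smaller than $1/\log n$. The outlier's speed is $O(\log n)$ on $I$, so step three also equals 1. Hence $x_3(p)^2$ is continuous on $I$ and runs from $O(1)$ to $\Theta(\log^2n)$.

At time 3, the bulk converges to a fixed non-optimal point. Let $\bar S>0$ be the limit of its slope $S=(1-1/n)\,\ell'_{0.6}\,v_{0.6}$ at that time.

*Part 3: An exact two-cycle.* Let $\eta\asymp(\log n)/n$ be a grid value, to be chosen below. A step of this size maps $x$ to $-x$ exactly when $G(x)=\eta(q(x)-p)$. By Lemma 1(a), this equation has a unique solution $x^2=z(p)\ge2$. The solution is continuous in $p$, and $z(p)=\log n+O(1)$. The intermediate value theorem gives a label $p\in I$ with $x_3(p)^2=z(p)$.

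Suppose that the outlier is at $\pm\sqrt z$ and the bulk is near its position at time 3. Put $b=1-p$ and $R=nS\eta/(4bz)$. A trial step $\xi\eta/2$ multiplies the outlier's position by $1-\xi$. By Lemma 1(a), it changes the loss by

$$\frac{bz}{n}\Big(\xi^2-2(1+R)\xi+o(1)(1+\xi^2)\Big),$$

uniformly in $\xi\ge0$. The derivative of the loss at $\xi=0$ is $\frac{bz}n(-2(1+R)+o(1))$. The grid values correspond to $\xi=2\beta^i$ with integer $i$. Hence the rule selects $\xi=2$, which is the step $\eta$, whenever $R$ lies in a fixed compact subset of

$$\Big(\beta,\ \frac1\beta\Big)\ \text{ for grid search},\qquad \Big(\frac{\omega}{1-\omega},\ \frac{\beta^{-1}-1+\omega}{1-\omega}\Big)\ \text{ for Armijo's rule}.$$

In both cases the ratio of the endpoints exceeds $1/\beta$. We can therefore choose the grid value $\eta$ so that $n\bar S\eta/(4(1-p_c)\log n)$ lies in a fixed compact subinterval. Then $R$ is admissible whenever $p$ is close enough to $p_c$ and $S$ is close enough to $\bar S$.

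The first condition holds by the choice of $I$. The bulk moves by $O(\eta)$ per step, so the second holds for $c/\eta$ steps. During these $\Omega(n/\log n)$ steps, the outlier alternates between $\pm\sqrt z$ and the bulk loss stays above a positive constant. ∎
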